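\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{decisionrule}{Decision Rule}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ja}{\mathsf a}
\newcommand{\jb}{\mathsf b}
\newcommand{\jl}{\mathsf l}

\title{When Hidden Mediators Meet Finite Samples:\\ The Cost of Orienting Smooth Invertible Additive Noise Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive noise models orient a causal pair from observational data, and recent work extends them to pairs linked by a chain of unobserved mediators. We ask how much data this extension needs. We study scalar chains with smooth bi-Lipschitz mechanisms and a smooth cause density with Gaussian-type tails, and prove three results. First, fix the number $T$ of mediators, give each Gaussian noise of variance $\sigma^2$, and let the effect be an invertible function of the last one. As $\sigma\to0$, every such chain is within Hellinger distance $O(\sigma^{T+2})$ of a chain of the same kind that runs from effect to cause. Any method that is valid in both directions therefore needs $\Omega(\sigma^{-2(T+2)})$ samples. Second, this exponent is exact for generic chains: a single, computationally inefficient, likelihood rule succeeds with $\sigma^{-2(T+2)-o(1)}$ samples. In this regime each hidden mediator multiplies the sample size by the signal-to-noise ratio. Third, when a fixed total amount of noise is spread over $T$ near-identity steps, the sample size grows faster than every power of $T$. This holds for every sub-Gaussian noise with a density bounded below on some interval, including uniform noise.
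\end{abstract}

\section{Introduction}
Two dependent variables do not reveal which is the cause unless the mechanism between them is restricted. The best understood restrictions are the linear non-Gaussian model \cite{shimizu}, the \emph{additive noise model} (ANM) \cite{hoyer,peters}, and the \emph{post-nonlinear model} (PNL) \cite{zhang}. For the first two, finite-sample theory is available. Jin \cite{jin} finds the minimax sample size in the linear case, and Zhu et al.\ \cite{zhu} bound the sample size of score matching in the nonlinear Gaussian case.

However, a measured cause usually acts through variables that are not measured, and a composition of nonlinear ANMs need not be an ANM. Cai et al.\ \cite{cai} therefore proposed the cascade ANM (CANM), together with a necessary condition for a backward model to exist. Meier et al.\ \cite{meier} generalized it to the \emph{ANM with unobserved mediators} (ANM-UM), analyzed how standard methods fail on it, and conjectured that their diffusion-based method BiDD remains consistent. Both works regard backward models as exceptional. With finite data, though, a backward model does harm as soon as it is close to the truth. To our knowledge, it has not been known how this distance depends on the number of mediators.

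\textbf{Contributions.} We study this distance for chains with smooth bi-Lipschitz mechanisms and a smooth, light-tailed cause (Assumption~\ref{as:reg}).
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A Lower Bound for All Methods:} With $T$ Gaussian noises of small variance $\sigma^2$, every chain has a backward imitation at Hellinger distance $O(\sigma^{T+2})$. The imitation has the same depth and noise level, and its mechanisms are close to the inverses of the true ones (Theorem~\ref{th:lower}).
\item \textbf{A Matching Upper Bound:} In the same setting, a generic chain stays at distance $\sigma^{T+2+o(1)}$ from all backward chains of the class (Theorem~\ref{th:margin}). Its sample complexity is $\sigma^{-2(T+2)+o(1)}$ for each fixed $T$ (Theorem~\ref{th:rule}).
\item \textbf{Superpolynomial Hardness at Fixed Noise:} If unit noise variance is spread over $T$ steps, the distance to a backward chain decays faster than every power of $T$. We prove this for Gaussian noise under bounded total nonlinearity. We also prove it for sub-Gaussian noise with a density bounded below on an interval, when each mechanism is within $O(1/T)$ of the identity (Theorem~\ref{th:deep}).
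\end{itemize}

The starting point is a fact behind denoising diffusion: in continuous time, the reversal of an additive-noise diffusion is again such a diffusion \cite{anderson,haussmann}. A finite chain is reversible only approximately, and we show that hidden mediators can absorb the error order by order. Correcting a discrete scheme in this way follows the method of modified equations \cite{abdulle}. Moment matching and quadrature are familiar from Gaussian mixtures \cite{wuyang}. Here the unknowns are functions, so matching becomes a system of differential equations. The upper bound must also exclude backward chains that look nothing like the reversed true chain.

\section{Problem Setup}\label{sec:setup}
For $T\ge1$, we observe i.i.d.\ copies of the real pair $(X,Y)$ generated by
\begin{equation}\label{eq:chain}
Z_0=X,\qquad Z_k=f_k(Z_{k-1})+\varepsilon_k\quad(k\in[T]),\qquad Y=f_{T+1}(Z_T),
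\end{equation}
where $X,\varepsilon_1,\dots,\varepsilon_T$ are independent. This is the chain form of the ANM-UM, with no noise after the last mechanism. The case $T=1$ is the PNL model. A chain with $T-1$ mediators and additive noise on $Y$ is the case $f_{T+1}=\id$. A \emph{backward chain} has the form \eqref{eq:chain} with $X$ and $Y$ exchanged, and we denote its mechanisms by $g_1,\dots,g_{T+1}$.

\begin{assumption}[Regularity]\label{as:reg}
Let $L=(L_0,L_1,\dots)$ be a sequence of constants $L_j\ge1$. A chain is \emph{$L$-regular} if its cause density $p>0$ and each of its mechanisms $f$ are smooth and satisfy, for all $x$ and all $j\ge1$,
\begin{gather*}
p(x)\le L_0e^{-x^2/L_0},\qquad |p^{(j)}(x)|\le L_j(1+|x|)^jp(x),\\
|f(0)|\le L_0,\qquad |f'(x)|\ge1/L_0,\qquad |f^{(j)}(x)|\le L_j .
\end{gather*}
\end{assumption}
Finite Gaussian mixtures are regular densities, and $x+\tanh x$ is a regular mechanism. Folding and saturating mechanisms are excluded.

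A chain is \emph{Gaussian} at level $\sigma\le1$ if every $\varepsilon_k\sim\mathcal N(0,\sigma^2)$. Variances in fixed ratios reduce to this case by rescaling the mediators. Shorter Gaussian chains are also included, since a noise can be split into pieces joined by identity mechanisms. Let $\mathcal C^\to_\sigma(T,L)$ be the set of laws of $(X,Y)$ under $L$-regular Gaussian chains, and let $\mathcal C^\leftarrow_\sigma(T,L)$ be its backward counterpart.

Fix $p$ and $f_1,\dots,f_{T+1}$, and let $P_\sigma$ be the law of $(X,Y)$. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the \emph{margin} against $L^*$-regular backward chains is
\[
\Delta_\sigma=\inf\{H(P_\sigma,Q):Q\in\mathcal C^\leftarrow_\sigma(T,L^*)\}.
\]
The \emph{sample complexity} $n_\sigma$ is the least $n$ for which some test on $n$ samples concludes $X\dashrightarrow Y$ with probability at least $3/4$ under $P_\sigma$, and at most $1/4$ under every $Q\in\mathcal C^\leftarrow_\sigma(T,L^*)$.

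Finally, put
\begin{equation}\label{eq:alpha}
\ell=\log p,\qquad \varphi_k=f_k\circ\dots\circ f_1,\qquad \alpha_k=(\varphi_{T+1-k}')^{-2}\quad(k\in[T]).
\end{equation}
To first order, $\sigma^2\alpha_k$ is the variance of the $k$th noise counted from the effect end, measured in the units of $X$.

\section{A Failure-Mode Shared by All Methods}\label{sec:failure}
In this section we construct backward chains that imitate a given forward chain. The resulting bounds apply to every decision rule, including CANM and BiDD.

\subsection{Fixed Depth, Small Noise}
\begin{theorem}[Reversal to Order $T+2$]\label{th:lower}
For all $T$ and $L$ there are $L'$, $C$ and $\sigma_0>0$ with the following property. For every $L$-regular Gaussian chain and every $\sigma\le\sigma_0$, some $Q\in\mathcal C^\leftarrow_\sigma(T,L')$ with the same $Y$-marginal as $P_\sigma$ satisfies
\[
H(P_\sigma,Q)\le C\sigma^{T+2}.
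\]
Its mechanisms obey $\|g_k-f_{T+2-k}^{-1}\|_{C^j}\le\sigma^{2-o(1)}$ for each $j$, uniformly over the chain. In particular $n_\sigma\ge\sigma^{-2(T+2)}/(4C^2)$ whenever $L^*\ge L'$ entrywise.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The theorem covers a regular Gaussian ANM with no mediator at all, after splitting its noise into $T$ pieces. The cost is thus set by the number of mediators that the analyst cannot rule out.

\begin{remark}[Noise on the Effect]\label{rem:last}
The noiseless last step is not the source of the difficulty. A sufficiently small Gaussian noise can be appended to the backward chain without affecting the rate. Moreover, if $f_1$ is affine, then $g_{T+1}$ can be taken affine, with the bound $C\sigma^{T+1}$. When $f_{T+1}=\id$, both chains then have $T-1$ mediators and end with additive noise of order $\sigma$.
\end{remark}

\subsection{Fixed Noise, Large Depth}
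We now keep the total noise variance equal to one and let $T$ grow. We measure the \emph{total nonlinearity} of a chain by
\[
\mathfrak n_j(f)=\sum_{k=1}^{T+1}\bigl(|f_k(0)|+\|f_k'-1\|_{C^j}\bigr).
\]

\begin{theorem}[Reversal Beyond All Orders]\label{th:deep}
In \eqref{eq:chain}, let $p$ be $L$-regular and let $\varepsilon_k=\xi_k/\sqrt T$, with $\xi_k$ i.i.d.\ of law $\nu$. Assume one of the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\nu=\mathcal N(0,1)$, all $f_k'\ge1/L_0$, and $\mathfrak n_j(f)\le L_j$ for all $j$.
\item $\nu$ is sub-Gaussian with mean $0$ and variance $1$, and dominates a positive multiple of Lebesgue measure on some interval. Also $\|f_k-\id\|_{C^j}\le L_j/T$ for all $j,k$.
\end{enumerate}
Then for every $A>0$ there are $T_0$ and $L'$, depending only on $A,L,\nu$, such that for $T\ge T_0$ the law $P$ of $(X,Y)$ satisfies
\[
\TV(P,Q)\le T^{-A}\qquad\text{for some }Q\in\mathcal C^\leftarrow_{1/\sqrt T}(T,L').
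\]
The backward chain has $\mathfrak n_j(g)\le T^{o(1)}$ for each $j$. Any test between $P$ and $Q$ with both errors at most $1/4$ needs at least $T^A/2$ samples.
\end{theorem}
The proof is in Appendix~\ref{app:deep}. Case (a) includes every ANM $Y=f(X)+\mathcal N(0,1)$ with $p$ regular and $f$ regular and increasing. Case (b) includes Euler schemes driven by uniform noise. Weak dependence does not explain the result. Given the noises, $Y$ is a function of $X$ with slope bounded below, and $Y$ has bounded variance, so the correlation of $X$ and $Y$ stays bounded away from zero.

\section{Bivariate Causal Discovery at the Optimal Rate}\label{sec:upper}
In this section we show that the exponent in Theorem~\ref{th:lower} is generically exact. We begin with an informal computation in the linear case, and then state the margin bound and the decision rule.

\subsection{Cumulants and Quadrature}
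Let all mechanisms be linear, so that the $\alpha_k$ are constants. Write $h=\sigma^2$ and $t_k=\alpha_1+\dots+\alpha_k$. For $m\ge2$, the $m$th cumulant of $X$ given $Y$ differs from that of $\mathcal N(0,ht_T)$ by about
\[
h^m t_T^m\,\ell^{(m)}=h^m\ell^{(m)}\binom m2\int_0^{t_T}2(t_T-t)\,t^{m-2}\,dt .
\]
A backward chain can bend its mechanisms so that $\alpha_k$ becomes $\alpha_k(1+hc_k\ell'')$. This changes its $m$th cumulant by about
\[
h^m\ell^{(m)}\binom m2\sum_{k=1}^Tc_k\int_{t_{k-1}}^{t_k}t^{m-2}\,dt .
\]
Imitating the forward chain therefore means matching the moments of a linear function by a step function with $T$ steps. This can be done for $m=2,\dots,T+1$. For most nodes $t_k$ it fails at $m=T+2$, where the standardized cumulant is off by order $h^m/\sigma^m=\sigma^{T+2}$.

\subsection{Theoretical Guarantees}
Linear chains with a Gaussian cause are exactly reversible, so some genericity condition is needed. Ours concerns finitely many derivatives at one point. Let $s=3T^2+3T+2$ and
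\[
\ja(x)=\bigl(\alpha_k^{(j)}(x)\bigr)_{k\in[T],\,0\le j\le s},\qquad \jl(x)=\bigl(\ell^{(j)}(x)\bigr)_{1\le j\le s}.
\]

\begin{theorem}[Generic Margin]\label{th:margin}
Fix $T$. The following bounds hold as $\sigma\to0$, for every $L^*$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a nonzero polynomial $\Pi_T$, depending only on $T$, such that every regular Gaussian chain with $\Pi_T(\ja(x),\jl(x))\ne0$ for some $x$ has $\Delta_\sigma\ge\sigma^{T+2+o(1)}$.
\item For every value $\ja$ there is a nonzero polynomial $\Pi_\ja$ such that every regular Gaussian chain with $\Pi_{\ja(x)}(\jl(x))\ne0$ for some $x$ has $\Delta_\sigma\ge\sigma^{2T+1+o(1)}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:margin}. We call a chain \emph{generic} if it meets the condition in (a). The condition is open. Since $\ja(x)$ and $\jl(x)$ can be varied freely, every regular chain becomes generic after an arbitrarily small smooth perturbation. Part (b) allows arbitrary regular mechanisms and asks only that the cause density be generic.

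To turn the margin into a test we compare likelihoods over a net, in the tradition of Le Cam \cite{lecam} and Birg\'e \cite{birge}.

\begin{decisionrule}[Net Likelihood Comparison]\label{rule}
Given $n,\sigma,T,L^*$, let $\mathcal M\subset\mathcal C^\to_\sigma(T,L^*)$ be a smallest $n^{-2}$-net in total variation. Let $\Lambda^\to$ be the largest likelihood of the sample over $\mathcal M$, and let $\Lambda^\leftarrow$ be the same quantity with $X$ and $Y$ exchanged. Conclude $X\dashrightarrow Y$ if $\Lambda^\to>n|\mathcal M|\Lambda^\leftarrow$, and $Y\dashrightarrow X$ if $\Lambda^\leftarrow>n|\mathcal M|\Lambda^\to$. Otherwise abstain.
\end{decisionrule}

\begin{theorem}[Sample Complexity under Hidden Mediation]\label{th:rule}
Under every law in $\mathcal C^\leftarrow_\sigma(T,L^*)$, Decision Rule~\ref{rule} concludes $X\dashrightarrow Y$ with probability at most $2/n$. For every generic $L^*$-regular Gaussian chain and every $\eta>0$, it concludes $X\dashrightarrow Y$ with probability tending to one as $\sigma\to0$, provided $n\ge\sigma^{-2(T+2)-\eta}$. Hence, for a generic $L$-regular Gaussian chain and $L^*\ge\max(L,L')$, with $L'$ from Theorem~\ref{th:lower},
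\[
\lim_{\sigma\to0}\frac{\log n_\sigma}{\log(1/\sigma^2)}=T+2 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:rule}.

\textbf{Discussion.} A generic regular Gaussian chain with small noise has a positive margin, yet the data needed to see it grow geometrically with depth. Three limits of these results should be noted. Decision Rule~\ref{rule} uses $\sigma$, $T$ and $L^*$, and is not computationally efficient. Theorem~\ref{th:deep} does not determine the exact rate in $T$. Finally, our backward chains are tuned to the cause density. A method can escape the lower bounds by assuming that such tuning does not occur, but that assumption goes beyond the ANM-UM.

\appendix
\section{Notation and Preliminaries}
Throughout, $h=\sigma^2$, $\|u\|_{C^j}=\max_{i\le j}\sup|u^{(i)}|$, and $\gamma_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Constants $c,C>0$ may depend on the regularity bounds, on the orders of derivatives and moments, and (outside Appendix~\ref{app:deep}) on $T$. They never depend on $\sigma$. Compositions and inverses of regular mechanisms are regular, with controlled bounds. A smooth function is \emph{moderate} if it and each of its derivatives is bounded by some $Ce^{C|x|}$.

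We use the standard inequalities $\TV\le H\le\sqrt{2\TV}$ and $H^2(P^n,Q^n)\le nH^2(P,Q)$, and the fact that Markov kernels contract both distances.

\begin{lemma}[Regular Densities Propagate]\label{le:density}
Let $X$ have an $L$-regular density $p$. Let $\Phi$ be an independent random map that satisfies the derivative bounds of an $L$-regular mechanism, with $\E\exp(\Phi(0)^2/L_0)\le2$. Then $\Phi(X)$ has a regular density, with bounds depending only on $L$.
\end{lemma}
\begin{proof}
With $\Psi=\Phi^{-1}$, the density is $q(z)=\E[p(\Psi(z))|\Psi'(z)|]$. Since $L_1^2\Psi(z)^2\ge z^2/2-\Phi(0)^2$, we get $q(z)\le Ce^{-cz^2}$. The tail bound forces $p\ge c$ somewhere in a fixed interval, so the bound on $p'/p$ gives $p(x)\ge ce^{-Cx^2}$. As $|\Psi(z)|\le L_0(|z|+|\Phi(0)|)$, also $q(z)\ge ce^{-Cz^2}$.

By the chain rule, $|q^{(j)}(z)|\le C\,\E[(1+|\Psi(z)|)^jp(\Psi(z))]$. The event $|\Psi(z)|\le C'(1+|z|)$ contributes at most $C(1+|z|)^jq(z)$. For large $C'$, its complement contributes at most $Cq(z)$, by the tail bound on $p$ and the lower bound on $q$.
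\end{proof}

\section{Conditional Cumulants of a Gaussian Chain}
\subsection{A Common Form for Both Directions}
Given regular maps $\psi_1,\dots,\psi_T$, called \emph{charts}, the \emph{walk} from $y$ is
\[
W_0=y,\qquad \psi_k(W_k)=\psi_k(W_{k-1})+\sigma\xi_k,\qquad \xi_k\text{ i.i.d. }\mathcal N(0,1).
\]
Its \emph{local variances} are $\beta_k=(\psi_k')^{-2}$. To \emph{tilt} the walk by functions $\rho_1,\dots,\rho_T$ is to reweight its law by $\exp\sum_k\rho_k(W_k)$ and normalize. All our tilts satisfy $|\rho_k^{(j)}(x)|\le C(1+|x|)^j$ for $j\ge1$.

\begin{lemma}[Normal Form]\label{le:form}
(i) In a backward Gaussian chain, $X$ given $Y=y$ is the endpoint of the walk from $G(y)$, where $G=g_{T+1}\circ\dots\circ g_1$ and $\psi_k=(g_{T+1}\circ\dots\circ g_{k+1})^{-1}$. Every regular $(G,\psi)$ arises in this way, from
\begin{equation}\label{eq:g}
g_1=\psi_1\circ G,\qquad g_k=\psi_k\circ\psi_{k-1}^{-1}\quad(2\le k\le T),\qquad g_{T+1}=\psi_T^{-1}.
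\end{equation}
(ii) In a forward Gaussian chain, let $U=\varphi_{T+1}^{-1}(Y)$. Then $X$ given $U=y$ is the endpoint of the walk from $y$ with charts $\chi_k=\varphi_{T+1-k}$ and local variances $\alpha_k$, tilted by
\[
\rho_k=\tfrac12\log(\alpha_k/\alpha_{k+1})\quad(k<T),\qquad\rho_T=\ell+\tfrac12\log\alpha_T .
\]
\end{lemma}
\begin{proof}
For (i), let $W_k$ be $\psi_k^{-1}$ applied to the $k$th mediator. For (ii), put $W_k=\varphi_{T-k}^{-1}(Z_{T-k})$, with $\varphi_0=\id$. Then $W_0=U$, $W_T=X$ and $\chi_k(W_{k-1})=\chi_k(W_k)+\varepsilon_{T+1-k}$. The joint density is
\[
p(w_T)\prod_k|\chi_k'(w_{k-1})|\,\gamma_\sigma\bigl(\chi_k(w_k)-\chi_k(w_{k-1})\bigr).
\]
Dividing by the density of the walk from $w_0$ leaves $p(w_T)\prod_k|\chi_k'(w_{k-1})/\chi_k'(w_k)|$, which equals $|\chi_1'(w_0)|\exp\sum_k\rho_k(w_k)$.
\end{proof}
Replacing $Y$ by $U$ preserves distances and only composes $g_1$ with a regular map. We make this replacement in Appendices~\ref{app:lower} and~\ref{app:margin}.

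\subsection{The Expansion}
For $\beta\in(0,\infty)^T$, put $t_0=0$, $t_k=\beta_1+\dots+\beta_k$, and
\[
\Omega_{mk}(\beta)=\binom m2\frac1{\beta_k}\int_{t_{k-1}}^{t_k}t^{m-2}\,dt\qquad(m\ge2,\ k\in[T]).
\]

\begin{lemma}[Cumulant Expansion]\label{le:cum}
For all $m\ge1$ and $J\ge0$, the $m$th cumulant of $W_T$ under the tilted walk from $y$ is
\begin{equation}\label{eq:cum}
h^{m-1}\Bigl(\sum_{j=0}^Jh^jK_{m,j}[\beta,\rho](y)+O(h^{J+1})\Bigr).
\end{equation}
The error is uniform over charts and tilts with given bounds and over $y$ in compact sets, or over all $y$ when $\rho=0$. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $K_{1,0}(y)=y$. Every other $K_{m,j}$ is a universal polynomial in the $\beta_k$, the $\rho_k'$ and their derivatives. Each monomial carries $m+2j-2$ derivatives in total.
\item $K_m[\beta]:=K_{m,0}$ does not depend on $\rho$. For $m\ge2$ it equals $\sum_k\Omega_{mk}(\beta)\beta_k^{(m-2)}$ plus terms involving only derivatives of lower order. In particular $K_2=t_T$.
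\item $K_{m,1}$ is affine in $\rho$, and the coefficient of $\rho_T^{(m)}$ is $t_T^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step $k$ follows the vector field $(1/\psi_k')\partial$ for time $\sigma\xi_k$. Half the square of this field is $\mathcal L_k=\frac12\beta_k\partial^2+\frac14\beta_k'\partial$. For a polynomial $F$, Taylor expansion in $\sigma\xi=(\sigma\xi_1,\dots,\sigma\xi_T)$ shows that $\E[F(W_T)\exp\sum_k\rho_k(W_k)]$ has the asymptotic series
\[
\bigl(e^{h\mathcal L_1}e^{\rho_1}\cdots e^{h\mathcal L_T}e^{\rho_T}F\bigr)(y).
\]
Take $F$ to be a power of $x-y$ and divide by $\exp\sum_k\rho_k(y)$. The derivatives of the integrand in $\sigma\xi$ are then bounded by $Ce^{C|\sigma\xi|^2}$, with the uniformity claimed. This controls the remainders.

The series of the cumulants are found by taking $F=e^{\theta x}$, with $\theta$ a formal variable, and passing to the logarithm. Put $\lambda=h\theta$. For a formal series $S$ in $(\lambda,h)$ without constant term, $e^{uh\mathcal L_k}e^{S/h}=e^{S(u)/h}$, where
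\begin{equation}\label{eq:hj}
\partial_uS=\tfrac12\beta_k(S')^2+h\mathcal L_kS .
\end{equation}
So we start from $S=\lambda x$ and, for $k=T,\dots,1$, add $h\rho_k$ and run \eqref{eq:hj} for unit time. If the result is $\sum S_{m,j}\lambda^mh^j$, then \eqref{eq:cum} holds with $K_{m,j}=m!\,S_{m,j}$. The equation for $S_{m,j}$ involves only coefficients of smaller total degree $m+j$. Induction on that degree gives (i). It also shows that $S_{m,0}$ is free of $\rho$ and that $S_{m,1}$ is affine in $\rho$.

By (i), the coefficients sought in (ii) and (iii) involve no derivatives of $\beta$. We can therefore compute them by linearizing $\partial_uS=\frac12\beta_k(S')^2$ at constant $\beta$, where $S'=\lambda$. The linearized equation is $\partial_u\dot S=\lambda\beta_k\dot S'+\frac12\lambda^2\dot\beta_k$. With initial perturbation $h\rho_T$, its solution is
\[
\dot S(y)=h\rho_T(y+\lambda t_T)+\frac{\lambda^2}2\sum_k\frac1{\beta_k}\int_{t_{k-1}}^{t_k}\dot\beta_k(y+\lambda t)\,dt .
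\]
The coefficient of $\lambda^m/m!$ gives (ii) and (iii).
\end{proof}

\begin{lemma}[Quadrature]\label{le:quad}
Let $\Omega^N$ be the matrix with rows $m=2,\dots,N$, and let $\Gamma(\beta)=\int_0^{t_T}\prod_{k=0}^T(t-t_k)\,dt$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $1\le d\le T$, the first $d$ columns of $\Omega^{d+1}(\beta)$ form an invertible matrix.
\item If $\alpha\ne\beta$, then $[\,\Omega^{T+2}(\alpha)\mid\Omega^{T+2}(\beta)\,]$ has rank $T+1$.
\item The matrix $[\,\Omega^N(\beta)\mid(t_T^m)_{m=2}^N\,]$ is injective if $N=2T+1$, or if $N=T+2$ and $\Gamma(\beta)\ne0$.
\end{enumerate}
Also, $\Gamma$ is a nonzero polynomial in $\beta$.
\end{lemma}
\begin{proof}
A linear relation among the rows gives a nonzero polynomial whose integral vanishes over each interval involved. Its antiderivative from $0$ vanishes at all the nodes. In (i), the antiderivative has degree at most $d$ and $d+1$ zeros. In (ii), it has degree at most $T+1$ and at least $T+2$ zeros, because the two node sets differ. Both are impossible.

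For (iii), note that $t_T^m=\binom m2\int_0^{t_T}2(t_T-t)t^{m-2}dt$. If $(v,c)$ is in the kernel, then the function
\[
\sum_k\frac{v_k}{\beta_k}\mathbf 1_{[t_{k-1},t_k]}(t)+2c(t_T-t)
\]
is orthogonal on $[0,t_T]$ to all polynomials of degree at most $N-2$. Test it against $\pi'$, where $\pi$ has degree at most $N-1$ and vanishes at the nodes. Integration by parts gives $c\int_0^{t_T}\pi=0$. Take $\pi=t(t_T-t)\prod_{0<k<T}(t-t_k)^2$ in the first case and $\pi=\prod_{k=0}^T(t-t_k)$ in the second. Then $c=0$, and $v=0$ by (i).

Finally, $\Gamma(0,\dots,0,1)=\int_0^1t^T(t-1)\,dt\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We match $T+1$ cumulants as formal series, realize the match by a regular walk, and then pass from cumulants to Hellinger distance.

\subsection*{Step 1: Formal Matching}
\begin{lemma}\label{le:match}
Let $\alpha$ be the local variances of regular charts $\chi$, and let $0\le d\le T$. For $1\le m\le d+1$, let $\sum_jh^je_{m,j}$ be a formal series with moderate coefficients and $e_{m,0}=K_m[\alpha]$. Then there are moderate $w_j:\R\to\R$ and $v_j:\R\to\R^d\times\{0\}^{T-d}$, $j\ge1$, such that $G=\id+\sum h^jw_j$ and $\beta=\alpha+\sum h^jv_j$ satisfy the formal identities
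\[
\sum_jh^jK_{m,j}[\beta,0]\circ G=\sum_jh^je_{m,j}\qquad(1\le m\le d+1).
\]
The bounds on $w_j,v_j$ depend only on the bounds on the data. Any moderate solution of the equations of order $h$ may be used as $(w_1,v_1)$.
\end{lemma}
\begin{proof}
We use induction on $j$. At order $h^j$, the equation for $m=1$ expresses $w_j$ through earlier terms. The remaining equations read
\begin{equation}\label{eq:ode}
\dot K_mv_j=r_m\qquad(2\le m\le d+1),
\end{equation}
where $\dot K_m$ is the linearization of $K_m$ at $\alpha$, and $r_m$ is a moderate function built from $w_j$ and earlier terms. By Lemma~\ref{le:cum}, $\dot K_mv$ equals $\sum_k\Omega_{mk}(\alpha)v_k^{(m-2)}$ plus terms of lower order, where $v_k$ now denotes the $k$th component. All coefficients and their derivatives are bounded. For $d\le1$ there is nothing more to solve.

Let $d\ge2$. Differentiate the $m$th equation $d+1-m$ times. By Lemma~\ref{le:quad}(i), the resulting system can be solved for $v^{(d-1)}$. The inverse matrix is bounded, since $\alpha$ takes values in a compact subset of $(0,\infty)^T$. We obtain a linear ODE with bounded coefficients and moderate forcing. Its solutions are global, and they are moderate by Gronwall's inequality.

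Such a solution satisfies \eqref{eq:ode} if $\partial^i(\dot K_mv-r_m)(0)=0$ whenever $q:=m-2+i\le d-2$. For fixed $q$, these are $q+1$ linear conditions on $v^{(q)}(0)\in\R^d$, given the lower derivatives at $0$. They are independent by Lemma~\ref{le:quad}(i). We choose bounded initial values for $q=0,\dots,d-2$ in turn.
\end{proof}

\subsection*{Step 2: Realization}
Put $R=(\log(1/\sigma))^{2/3}$. Then $e^{CR}=\sigma^{-o(1)}$, while $e^{-cR^2}$ is smaller than every power of $\sigma$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. With $R$ held fixed, define for $0\le\tau\le\sigma$
\[
G_\tau=\id+\zeta(\cdot/R)\sum_{j=1}^T\tau^{2j}w_j,\qquad \beta_\tau=\alpha+\zeta(\cdot/R)\sum_{j=1}^T\tau^{2j}v_j .
\]
Let $\psi_{k,\tau}$ be the chart with local variance $\beta_{k,\tau}$ that has the same value at $0$ and the same monotonicity as $\chi_k$. Then $G_\tau-\id$ and $\psi_{k,\tau}-\chi_k$ are at most $\sigma^{2-o(1)}$ in every $C^j$. So for small $\sigma$ these maps are regular, with bounds independent of $\sigma$.

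For $|y|<R$ and $m\le d+1$, Lemmas~\ref{le:cum} and~\ref{le:match} show that the endpoint of this walk, started from $G_\tau(y)$ at noise level $\tau$, has $m$th cumulant
\begin{equation}\label{eq:real}
\tau^{2m-2}\Bigl(\sum_{j=0}^T\tau^{2j}e_{m,j}(y)+O(\tau^{2T+2}e^{CR})\Bigr).
\end{equation}

Now take $d=T$ and $e_{m,j}=K_{m,j}[\alpha,\rho]$, with $\chi$ and $\rho$ from Lemma~\ref{le:form}(ii). Let $Q$ draw $U$ from its true law and then run the walk from $G_\sigma(U)$. By Lemmas~\ref{le:density} and~\ref{le:form}(i), $Q\in\mathcal C^\leftarrow_\sigma(T,L')$. With $G=\varphi_{T+1}^{-1}$ and $\psi=\chi$, formula \eqref{eq:g} gives exactly $g_k=f_{T+2-k}^{-1}$. This proves the claim about the mechanisms.

\subsection*{Step 3: From Cumulants to Hellinger Distance}
Fix $|y|<R$. Let $r_\tau$ and $\tilde r_\tau$ be the densities of $(X-y)/\tau$ given $U=y$ at noise level $\tau$, under the forward chain and the constructed walk. Their $m$th cumulants differ by $O(\tau^{T+2})$ as $\tau\to0$, for every $m$. Indeed, for $m\le T+1$ the difference is $O(\tau^{m+2T})$ by \eqref{eq:real}. For $m\ge T+2$, both cumulants equal $\tau^{m-2}(K_m[\alpha](y)+O(\tau^2))$. Hence all moments differ by $O(\tau^{T+2})$.

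In the variables $u_k=(W_k-y)/\tau$, the path density $J_\tau(u_1,\dots,u_T)$ of either walk is proportional to
\[
\prod_ke^{\rho_k(y+\tau u_k)-\rho_k(y)}\,|\psi_k'(y+\tau u_k)|\;
\gamma_1\Bigl(\int_{u_{k-1}}^{u_k}\psi_k'(y+\tau t)\,dt\Bigr).
\]
For the forward chain, $\psi=\chi$ and $u_0=0$. For the constructed walk, $\psi=\psi_\tau$, $\rho=0$, and $u_0=(G_\tau(y)-y)/\tau$ is a polynomial in $\tau$ bounded by $1$. Thus $J_\tau$ is smooth in $\tau\in[0,\sigma]$. Since $|\rho_k(y+\tau u_k)-\rho_k(y)|\le C|u_k|+C\sigma^2u_k^2$, for small $\sigma$ we have
\begin{equation}\label{eq:J}
J_\tau(u)\le Ce^{-c|u|^2},\qquad|\partial_\tau^jJ_\tau/J_\tau|\le C_je^{C_j(|y|+|u|)} .
\end{equation}

For $j\le T+1$, the function $\partial_\tau^j(r_\tau-\tilde r_\tau)|_{\tau=0}$ therefore has Gaussian tails, and all its moments vanish. Its Fourier transform is entire and has zero Taylor series, so the function is zero. It follows that $\sqrt{r_\tau}-\sqrt{\tilde r_\tau}$ and its first $T+1$ derivatives in $\tau$ vanish at $\tau=0$.

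Next, $\partial_\tau^{T+2}\sqrt{r_\tau}$ is $\sqrt{r_\tau}$ times a polynomial in the ratios $\partial_\tau^jr_\tau/r_\tau=\E[\partial_\tau^jJ_\tau/J_\tau\mid u_T]$. By Jensen's inequality and \eqref{eq:J}, its $L^2$ norm is at most $Ce^{C|y|}$. The same holds for $\tilde r_\tau$. Taylor's formula with integral remainder now gives
\[
H(r_\sigma,\tilde r_\sigma)\le Ce^{C|y|}\sigma^{T+2}.
\]
Since $U$ has Gaussian tails, $H^2(P_\sigma,Q)\le C\sigma^{2T+4}+Ce^{-cR^2}\le C\sigma^{2T+4}$. A successful test needs $1/2\le\TV(P_\sigma^n,Q^n)\le\sqrt n\,H(P_\sigma,Q)$, which gives the bound on $n_\sigma$. \qed

\begin{proof}[Proof of Remark~\ref{rem:last}]
Add an independent $\mathcal N(0,\delta^2)$ to $X$ under both laws. This does not increase their distance, and the perturbed $P_\sigma$ converges to $P_\sigma$ in $L^1$ as $\delta\to0$. For the second claim, repeat the proof with $d=T-1$. Then $\psi_T=\chi_T=f_1$, so $g_{T+1}=f_1^{-1}$ is affine. The first unmatched cumulant has order $T+1$.
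\end{proof}

\section{Proof of Theorem~\ref{th:deep}}\label{app:deep}
Fix a large integer $M$. Constants here may depend on $M,L,\nu$, but not on $T$.

In both cases, for large $T$, the sums $\mathfrak n_j(f)$ are bounded and the slopes $f_k'$ are bounded below. Hence, given the noises, the map from $Z_i$ to any later variable has derivative in $[c,C]$. Its higher derivatives are bounded, by induction on the order. We call these the \emph{flow bounds}. The discrete Gronwall inequality also gives
\[
|Z_k|\le C\bigl(1+|X|+\max_i|\varepsilon_1+\dots+\varepsilon_i|\bigr),
\]
and the maximum is uniformly sub-Gaussian by Doob's inequality. By Lemma~\ref{le:density}, $Y$ and all the $Z_k$ have regular densities with common bounds.

\subsection{Gaussian Noise}
Cut the chain into consecutive blocks of between $M$ and $2M-1$ steps. Each block is a regular Gaussian chain with $\sigma=T^{-1/2}$. Its last mechanism is the identity, or $f_{T+1}$ for the final block. Theorem~\ref{th:lower} gives a backward block with the correct marginal at its start and Hellinger error $C\sigma^{M+2}$.

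The true chain read from $Y$ to $X$ is Markov. Replace its block kernels by the backward blocks one at a time, starting at the $X$ end. The input of the block being replaced always has its true law. By contraction and the triangle inequality,
\[
H(P,Q)\le CT\sigma^{M+2}=CT^{-M/2}.
\]
Composing the two mechanisms at each junction gives a backward chain with $T$ noises and $\|g_k-f_{T+2-k}^{-1}\|_{C^j}\le T^{-1+o(1)}$. Hence $\mathfrak n_j(g)\le T^{o(1)}$. Taking $M>2A$ proves case (a). The bound on tests follows from $\TV(P^n,Q^n)\le n\TV(P,Q)$.

\subsection{General Noise}
It suffices to find a forward chain of type (a) whose law is within $CT^{-(M-2)/24}$ of $P$. Let $B=\lceil T^{1/6}\rceil$ and $h=1/(MB)$, so that $T^{-1/2}\asymp h^3$. Split the $T$ steps into $MB$ consecutive groups whose sizes differ by at most one. A \emph{block} now consists of $M$ groups. We write their noise variances as $\alpha_1h,\dots,\alpha_Mh$, with constants $\alpha_k\in[1/2,2]$.

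\subsubsection*{Step 1: Cumulants of a Block}
In this step, $O(\cdot)$ holds in every norm $C^j(\R)$. Consider a block ending at step $e$. For $k$ in the block, let $c_m^k(x)$ be the $m$th cumulant of $Z_e$ given $Z_k=x$. With $V=f_k(x)+\varepsilon_k$, the law of total cumulance \cite{brillinger} states
\begin{equation}\label{eq:total}
c_m^{k-1}(x)=\sum_\pi\operatorname{cum}\bigl(c^k_{|D|}(V):D\in\pi\bigr),
\end{equation}
where $\pi$ ranges over the partitions of $[m]$. The chain rule and Taylor's formula give
\begin{gather*}
\|\E u(V)\|_{C^j}\le(1+C/T)\|u\|_{C^j},\qquad \|\E u(V)-u\|_{C^j}\le CT^{-1}\|u\|_{C^{j+2}},\\
\|\operatorname{Cov}(V,u(V))-u'/T\|_{C^j}\le CT^{-3/2}\|u'\|_{C^{j+1}},\\
\|\operatorname{cum}(u_1(V),\dots,u_r(V))\|_{C^j}\le CT^{-r/2}\textstyle\prod_i\|u_i'\|_{C^j}\qquad(r\ge2).
\end{gather*}
For the last bound, first subtract the deterministic quantity $u_i(f_k(x))$ from each argument.

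The block has $O(hT)$ steps. So \eqref{eq:total} yields $c_1^k=\id+O(h)$, and then $c_2^k=(e-k)/T+O(h^2)$. Let $m\ge3$, and assume $(c_i^k)'=O(h^i)$ for $2\le i<m$. The terms of \eqref{eq:total} with at least two parts are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Each of the $m$ partitions with part sizes $1$ and $m-1$ gives $(c_{m-1}^k)'/T+O(h^m/T)$.
\item Every other partition with two parts gives $O(h^m/T)$.
\item A partition with $r\ge3$ parts gives $O(T^{-r/2}h^{m-r})=O(h^{m+2r-6}/T)=O(h^m/T)$.
\end{itemize}
Thus $c_m^{k-1}=\E c_m^k(V)+\frac mT(c_{m-1}^k)'+O(h^m/T)$. Iterating from $c_m^e=0$ gives $c_m^k=O(h^m)$, which closes the induction. Then $\E c_m^k(V)=c_m^k+O(h^m/T)$, and summing over the steps gives
\[
c_m^k=\frac mT\sum_{k<i\le e}(c_{m-1}^i)'+O(h^{m+1}).
\]
By induction on $m$, the cumulants of the whole block have the form
\begin{equation}\label{eq:block}
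c_1=\id+hE_1,\qquad c_m=h^{m-1}\bigl(K_m[\alpha]+h\,\partial^{m-2}E_m+h^2E_m^*\bigr)\quad(m\ge2),
\end{equation}
with $E_m,E_m^*=O(1)$. Here $K_2[\alpha]=\sum_k\alpha_k$ and $K_m[\alpha]=0$ for $m\ge3$, since $\alpha$ is constant.

\subsubsection*{Step 2: A Gaussian Surrogate}
Apply Lemma~\ref{le:match} to a walk with $M$ steps, with $d=M$, charts $\chi_k(x)=x/\sqrt{\alpha_k}$, and the targets \eqref{eq:block}. We treat $E_m,E_m^*$ as fixed data, which is allowed because their bounds are uniform. The equations of order $h$ are
\[
w_1=E_1,\qquad\partial^{m-2}\bigl(\Omega^{M+1}(\alpha)v_1\bigr)_m=\partial^{m-2}E_m .
\]
We use the bounded solution $v_1=\Omega^{M+1}(\alpha)^{-1}(E_m)_{m=2}^{M+1}$. Step 2 of Appendix~\ref{app:lower}, with $\tau=\sigma=\sqrt h$, then produces a walk with $G-\id$ and $\beta-\alpha$ of order $h$ in every $C^j$.

Take $\sqrt{\alpha_k}\,\psi_k(W_k)$ as its mediators. The noise variances are $\alpha_kh$, and each mechanism $f$ has $|f(0)|+\|f'-1\|_{C^j}=O(h)$. Concatenate these walks over all blocks, split each noise into pieces of variance $1/T$, and finish with $f_{T+1}$. Only $O(1/h)$ mechanisms differ from the identity, so this surrogate chain $Z'$ is of type (a).

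By \eqref{eq:real}, from a starting point $|x|<R$ the increments of a true block and of its surrogate have the same first $M+1$ moments up to $h^{M+1-o(1)}$. Their absolute moments of order $M+2$ are $O(h^{M/2+1})$. By Taylor's formula, the two block kernels applied to a function $F$ differ at $x$ by at most $Ch^{M/2+1}\|F\|_{C^{M+2}}$.

Replace the blocks one at a time, starting at the $X$ end. The flow bounds control the $C^{M+2}$ norm of $F$ propagated through the remaining true blocks. Each surrogate state lies outside $(-R,R)$ with probability at most $Ce^{-cR^2}$. Hence
\begin{equation}\label{eq:weak}
|\E F(X,Z_T)-\E F(X,Z_T')|\le Ch^{M/2}\sup_x\|F(x,\cdot)\|_{C^{M+2}} .
\end{equation}

\subsubsection*{Step 3: Total Variation}
We use the splitting and integration by parts technique of Bally and Rey \cite{bally}. Write $\nu=c\nu_1+(1-c)\nu_2$, where the density $\omega$ of $\nu_1$ is a rescaled copy of $\exp(-1/(1-x^2))\mathbf 1_{|x|<1}$. Let $I$ be the set of steps whose noise is drawn from $\nu_1$. Then $|I|\ge cT/2$, except with probability exponentially small in $T$. Condition on such an $I$, on $X$, and on the noises outside $I$.

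Let $\mathsf D=T^{-1/2}\sum_{k\in I}\partial/\partial\xi_k$. Then $\mathsf DZ_T=T^{-1}\sum_{k\in I}\prod_{k<i\le T}f_i'(Z_{i-1})\ge c$. Every $\mathsf D^jZ_T$ with $j\ge1$ is bounded, by the induction that gave the flow bounds. The variables
\[
\mathsf D^j\log\prod_{k\in I}\omega(\xi_k)=T^{-j/2}\sum_{k\in I}(\log\omega)^{(j)}(\xi_k)\qquad(j\ge1)
\]
have bounded moments of all orders, because the summands have all moments and are centered when $j=1$. Write $F'(Z_T)=\mathsf D[F(Z_T)]/\mathsf DZ_T$ and integrate by parts $M$ times. There are no boundary terms, and we get $|\E F^{(M)}(Z_T)|\le C\|F\|_\infty$.

So the $M$th derivative of the conditional law of $Z_T$ is a measure of mass at most $C$. Convolve this law with a smooth, compactly supported kernel of width $\delta$ and integral one, whose moments of orders $1,\dots,M-1$ vanish. By Taylor's formula, this changes it by at most $C\delta^M$ in total variation. The same argument applies to $Z'$. Applying \eqref{eq:weak} to mollified test functions, with $\delta=h^{1/4}$, bounds the total variation between the laws of $(X,Z_T)$ and $(X,Z_T')$ by
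\[
C\bigl(h^{M/2}\delta^{-M-2}+\delta^M+e^{-cT}\bigr)\le Ch^{(M-2)/4}\le CT^{-(M-2)/24}.
\]
Choose $M>24A+2$ and apply case (a), with $A+1$ in place of $A$, to the surrogate. \qed

\section{Proof of Theorem~\ref{th:margin}}\label{app:margin}
Let $N=T+2$ in part (a) and $N=2T+1$ in part (b). We show that a margin smaller than claimed forces an algebraic condition on $(\ja(x),\jl(x))$ at every $x$. We then show that this condition has positive codimension.

We use the following facts about semialgebraic sets \cite[Sections 2.2, 2.8, 9.3]{bcr}. They are closed under first-order definitions. Semialgebraic maps do not increase dimension. The dimension of a set is at most that of its image plus that of its largest fiber. For nonempty $S$, $\dim(\overline S\setminus S)<\dim S$. A set of positive codimension lies in the zero set of a nonzero polynomial.

\subsection*{Step 1: A Small Margin Forces Matching Cumulants}
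Suppose that for some $\eta\in(0,1]$ and some sequence $\sigma\to0$ there are $Q_\sigma\in\mathcal C^\leftarrow_\sigma(T,L^*)$ with $H(P_\sigma,Q_\sigma)\le\sigma^{N+\eta}$. Let $G$ and $\beta$, which depend on $\sigma$, be the starting map and the local variances of $Q_\sigma$. Write $A_m=K_{m,1}[\alpha,\rho]$ and $B_m[\beta]=K_{m,1}[\beta,0]$, and set
\[
\mathcal E_m=(K_m[\beta]+hB_m[\beta])\circ G-K_m[\alpha]-hA_m\qquad(1\le m\le N).
\]
Fix a compact interval $I$ with $x$ in its interior. Let $H_y$ be the Hellinger distance between the two conditional laws of $X$ given $U=y$. Replacing the $U$-marginal of $Q_\sigma$ by the true one moves $Q_\sigma$ by at most $H(P_\sigma,Q_\sigma)$. The true density of $U$ is bounded below on $I$ by Lemma~\ref{le:density}. Therefore $\int_IH_y^2\,dy\le C\sigma^{2N+2\eta}$.

The two conditional laws concentrate at scale $\sigma$ around $y$ and $G(y)$. If $H_y\le1/2$, Chebyshev's inequality gives $|G(y)-y|\le C\sigma$. Then all moments of $(X-y)/\sigma$ are bounded under both laws. By Cauchy--Schwarz they differ by at most $CH_y$, and so do the cumulants. Lemma~\ref{le:cum} gives
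\[
|\mathcal E_m(y)|\le C\sigma^{2-m}H_y+Ch^2 .
\]
The set where $H_y>1/2$ has measure at most $C\sigma^{2N+2\eta}$, and $\mathcal E_m$ is bounded on it. Hence $\|\mathcal E_m\|_{L^2(I)}\le C\sigma^{2+\eta}$ for $m\le N$.

Each $\mathcal E_m$ is bounded in every $C^{j}(I)$, uniformly in $\sigma$. The interpolation inequality \cite{nirenberg} states that $\|u\|_{C^j(I)}\le C\|u\|_{L^2(I)}^{1-\vartheta}\|u\|_{C^{j'}(I)}^\vartheta$, with $\vartheta\to0$ as $j'\to\infty$. So $\mathcal E_m=o(h)$ in every $C^j(I)$. The case $m=1$ gives first $G=\id+O(h)$, and then $G=\id+h(A_1-B_1[\beta])+o(h)$. Substituting, for $2\le m\le N$ and in every $C^j(I)$,
\begin{equation}\label{eq:D}
K_m[\beta]-K_m[\alpha]=hD_m+o(h),\qquad D_m=A_m-B_m[\beta]-(A_1-B_1[\beta])\,K_m[\beta]' .
\end{equation}

\subsection*{Step 2: Reduction to Finitely Many Derivatives}
The \emph{$r$-jet} of a function is the list of its derivatives of order at most $r$ at $x$. We write $\jb^{(q)}\in\R^T$ for the entries of order $q$ in a jet $\jb$ of $\beta$. Put $r=s-2$ and $\mathcal J=\R^{T(r+1)}$. For $2\le m\le N$, say that $\partial^iK_m$ and $\partial^iD_m$ have \emph{level} $q=m-2+i$. Lemma~\ref{le:cum} gives two facts.
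\begin{itemize}[leftmargin=*,itemsep=0pt]
\item At level $q\ge1$, $\partial^iK_m[\beta]$ is $\sum_k\Omega_{mk}(\beta)\beta_k^{(q)}$ plus a polynomial in lower derivatives.
\item At level $q$, $\partial^iD_m$ is a rational function of the $(q+2)$-jets of $\alpha,\beta,\ell$. It is affine in $(\ell',\dots,\ell^{(q+2)})$, and the coefficient of $\ell^{(q+2)}$ is $(\sum_k\alpha_k)^m$.
\end{itemize}
Let $\mathcal K$ be the polynomial map on $\mathcal J$ that lists all $\partial^iK_m(x)$ of level at most $r$. We apply it to $s$-jets by truncation. Let $\mathcal D(\ja,\jb,\jl)$ be the corresponding list for $D_m$.

Let $\mathcal F(\ja)$ be the set of $s$-jets $\jb$ with $\jb^{(0)}\in(0,\infty)^T$ that give the same values as $\ja$ to all $\partial^iK_m$ of level at most $s$. At each level $q\ge T$, Lemma~\ref{le:quad}(i) determines $\jb^{(q)}$ from the lower entries. So $\dim\mathcal F(\ja)\le T^2$.

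Let $\mathcal T_\jb$ be the set of all limits of $(\mathcal K(\jb_i)-\mathcal K(\jb))/h_i$ with $\jb_i\to\jb$ in $\mathcal J$ and $h_i\downarrow0$. It has two properties.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item It is invariant under adding any vector $d\mathcal K_\jb v$, as we see on replacing $\jb_i$ by $\jb_i+h_iv$.
\item $\dim\mathcal T_\jb\le\dim\mathcal J$. Indeed $S=\{(h,(\mathcal K(\jb')-\mathcal K(\jb))/h):h>0,\ \jb'\in\mathcal J\}$ has dimension at most $\dim\mathcal J+1$, and $\{0\}\times\mathcal T_\jb\subset\overline S\setminus S$.
\end{itemize}
Along a subsequence, the $s$-jets of $\beta$ converge to some $\jb$ with positive $\jb^{(0)}$. By \eqref{eq:D}, the pair $(\ja,\jl)=(\ja(x),\jl(x))$ then satisfies the semialgebraic condition
\begin{equation}\label{eq:bad}
\mathcal D(\ja,\jb,\jl)\in\mathcal T_\jb\quad\text{for some }\jb\in\mathcal F(\ja).
\end{equation}

\subsection*{Step 3: Few Cause Densities Satisfy the Condition}
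Fix $\ja$. Assume that the matrix in Lemma~\ref{le:quad}(iii) is injective at $\jb^{(0)}$ for every $\jb\in\mathcal F(\ja)$. For such $\jb$, let $\mathcal B_\jb=\{\jl:\mathcal D(\ja,\jb,\jl)\in\mathcal T_\jb\}$. The affine map
\[
(v,\jl)\longmapsto d\mathcal K_\jb v+\mathcal D(\ja,\jb,\jl)
\]
sends $\mathcal J\times\mathcal B_\jb$ into $\mathcal T_\jb$. Equality of $K_2$ shows that $\ja$ and $\jb$ have the same $t_T$. So at each level $q$ with $N-2\le q\le r$, the linear part of this map is the injective matrix applied to $(v^{(q)},\ell^{(q+2)})$, plus terms of lower order.

An element of its kernel is therefore determined by $v^{(0)},\dots,v^{(N-3)}$ and $\ell',\dots,\ell^{(N-1)}$. The kernel has dimension at most $(T+1)N$. Hence
\[
\dim\mathcal J+\dim\mathcal B_\jb\le\dim\mathcal T_\jb+(T+1)N,
\]
and $\dim\mathcal B_\jb\le(T+1)N$. Taking the union over $\jb\in\mathcal F(\ja)$, the set of $\jl\in\R^s$ satisfying \eqref{eq:bad} has dimension at most
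\[
T^2+(T+1)(2T+1)=s-1 .
\]
For $N=2T+1$ the injectivity assumption always holds. Let $\Pi_\ja$ be a nonzero polynomial that vanishes on this set. This proves (b).

\subsection*{Step 4: Generic Mechanisms Fix the Nodes}
Now let $N=T+2$. Consider the pairs $(\ja,\jb)\in\mathcal J^2$ with $\mathcal K(\ja)=\mathcal K(\jb)$ and with $\ja^{(0)}\ne\jb^{(0)}$ both in $(0,\infty)^T$. At each level $q=T,\dots,r$, Lemma~\ref{le:quad}(ii) imposes $T+1$ independent affine conditions on $(\ja^{(q)},\jb^{(q)})\in\R^{2T}$, given the lower entries. The set of such pairs has dimension at most
\[
2T^2+(r+1-T)(T-1)=\dim\mathcal J-(r+1)+T^2+T<\dim\mathcal J .
\]
Its projection to $\ja$ has positive codimension. So does the set $\{\Gamma(\ja^{(0)})=0\}$.

For $\ja$ outside these two sets, every $\jb\in\mathcal F(\ja)$ has $\jb^{(0)}=\ja^{(0)}$ and $\Gamma(\jb^{(0)})\ne0$. Step 3 then applies. The set of all $(\ja,\jl)$ satisfying \eqref{eq:bad} thus has positive codimension, and its definition involves only $T$. Let $\Pi_T$ be a nonzero polynomial that vanishes on it. This proves (a). \qed

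\section{Proof of Theorem~\ref{th:rule}}\label{app:rule}
\subsection*{Step 1: Size of the Net}
We claim that $\log|\mathcal M|\le C_\epsilon(n/\sigma)^\epsilon$ for every $\epsilon>0$. Let $B=C\log(2n)$. For every chain in the class, $(X,Z_1,\dots,Z_{T-1},Y)$ lies in $[-B,B]^{T+1}$ with probability at least $1-n^{-2}/4$. With $e=f_{T+1}^{-1}$ and $z_0=x$, its density is
\[
p(x)\,|e'(y)|\,\gamma_\sigma\bigl(e(y)-f_T(z_{T-1})\bigr)\prod_{k<T}\gamma_\sigma\bigl(z_k-f_k(z_{k-1})\bigr).
\]
Changing $p,f_1,\dots,f_T,e,e'$ by at most $\delta$ on $[-B,B]$ changes this density on the cube by at most $C\sigma^{-T-1}\delta$. So two chains whose functions agree to within $\delta=cn^{-2}(\sigma/B)^{T+1}$ are within $n^{-2}$ in total variation.

On each unit interval, these functions have values $O(B)$ and bounded derivatives of every order. Their $\delta$-entropy in the uniform norm is therefore at most $C_j(\delta^{-1/j}+\log B)$ for every $j$ \cite{kt}. Summing over the $O(B)$ intervals proves the claim.

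\subsection*{Step 2: Error Probabilities}
Replacing the sampling law by a nearest point of the forward or backward net changes every probability by at most $1/n$.

Under a point $Q'$ of the backward net, $\Lambda^\leftarrow$ is at least the likelihood of $Q'$. By Markov's inequality, the likelihood of a given $P'\in\mathcal M$ exceeds $n|\mathcal M|$ times that of $Q'$ with probability at most $1/(n|\mathcal M|)$. A union bound gives the total error $2/n$.

Now let $P'\in\mathcal M$ be nearest to $P_\sigma$. Every point $Q'$ of the backward net has $H(P',Q')\ge\Delta_\sigma-\sqrt2/n$, so $H^2(P',Q')\ge\Delta_\sigma^2/2-2/n^2$. Apply Markov's inequality to the square root of the likelihood ratio. Under $P'$, the likelihood of $P'$ is at most $n|\mathcal M|$ times that of $Q'$ with probability at most $\sqrt{n|\mathcal M|}\exp(-nH^2(P',Q')/2)$. The rule therefore fails to conclude $X\dashrightarrow Y$ with probability at most
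\[
\frac1n+3\sqrt n\,|\mathcal M|^{3/2}\exp(-n\Delta_\sigma^2/4).
\]
Suppose the chain is generic and $n\ge\sigma^{-2(T+2)-\eta}$. Theorem~\ref{th:margin}(a) gives $n\Delta_\sigma^2\ge n^c$ for some $c>0$ and all small $\sigma$. Since $1/\sigma\le n$, Step 1 gives $\log|\mathcal M|\le n^{o(1)}$. The failure probability tends to zero. Together with Theorem~\ref{th:lower}, this gives the stated limit. \qed

\end{document}
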